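# On the number of Gaussian components needed for minimax prediction in sparse models

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse normal means model, no Gaussian predictive density is asymptotically minimax under Kullback–Leibler loss. We ask how many Gaussians must be mixed to remove this deficiency. For every $K$ we find the first-order minimax risk of $K$-component mixtures whose weights, means and full covariance matrices depend arbitrarily on the data. For $s$-sparse means in $\mathbb R^n$ and future-to-past variance ratio $r$, the critical size is given by $\log K\sim(1+r)^{-1}\lceil s/(1+r)\rceil\log(n/s)$. For large $s$ this is the number of possible supports raised to the power $(1+r)^{-2}$. The lower bound rests on a complete class theorem: simultaneously at all sparse parameters, every Gaussian mixture is matched to first order by an average of comparably many least squares plug-in densities. Over solid symmetric sparse spaces, including $\ell_p$ balls, the restricted minimax risk is the value of a knapsack problem. When $s\to\infty$, it is a Legendre transform of the unrestricted minimax risk, viewed as a function of the future variance.

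*AMS subject classifications.* Primary 62C20; secondary 62M20, 62C07.

*Keywords.* Predictive density, Gaussian mixture, sparsity, minimax risk, model averaging, Kullback–Leibler loss.

## 1. Introduction and main result

### 1.1. Background

We observe a past vector $X$ and wish to estimate the density of a future vector $Y$. They are independent given their unknown common mean $\theta\in\mathbb R^n$.

**Orthogonal Gaussian predictive model**
$$X\sim N(\theta,I),\qquad Y\sim N(\theta,rI).$$

The ratio $r\in(0,\infty)$ is fixed and known. With $D$ denoting Kullback–Leibler divergence, the risk of an estimate $\hat p(y\mid x)$ and the minimax risk over a set $\Theta$ are
$$\rho(\theta,\hat p)=\mathbb E_\theta D\big(N(\theta,rI)\,\|\,\hat p(\cdot\mid X)\big),\qquad R(\Theta;r)=\inf_{\hat p}\sup_{\theta\in\Theta}\rho(\theta,\hat p).$$

Let $\Theta(n,s)$ consist of the vectors with at most $s$ nonzero coordinates, and let $s/n\to0$. Mukherjee and Johnstone (2012, 2015) found that product Gaussian estimates have minimax risk asymptotic to $r^{-1}s\log(n/s)$ on this set, whereas
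$$R(\Theta(n,s);r)\sim(1+r)^{-1}s\log(n/s).\tag{1.1}$$
Their estimate attaining (1.1) is a product of univariate Gaussian mixtures. When multiplied out, it typically has a number of components exponential in $n$.

Thus one Gaussian is too few and exponentially many are enough. The 2012 paper also considers convex combinations of Gaussian estimates, without restricting their number. We ask how many are needed, and what can be achieved with fewer.

### Our contributions

A single Gaussian is minimax over $\mathbb R^n$ (Liang and Barron, 2004) and asymptotically minimax over Pinsker-type ellipsoids (Xu and Liang, 2010). Okudo and Komaki (2022) study Gaussian estimates with data-dependent covariance under shrinkage priors. In sparse models, later work has concentrated on the choice of prior (Mukherjee and Johnstone, 2022; Zhai and Ročková, 2026).

Counting mixture components is a familiar problem in approximation theory. Ma, Wu and Yang (2024) give sharp orders for univariate location mixtures. In channel resolvability (Wyner, 1975; Han and Verdú, 1993), a mutual information gives a sufficient value for the logarithm of the number of components. That analogy would suggest $\log K\approx R$ here.

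We determine the whole trade-off between $K$ and the minimax risk, which to our knowledge has not been studied. For large $s$, the critical value of $\log K$ turns out to be $R/(1+r)$.

Our optimal procedure is an exponentially weighted model average (Leung and Barron, 2006), cut down to its heaviest terms in the manner of Occam's window (Madigan and Raftery, 1994). The main work is to show that no choice of means and covariances does better. For this we prove a converse, for Gaussian mixtures at sparse parameters, to the usual bound by an index of resolvability (Barron and Cover, 1991). We also use the dual Sudakov inequality and the independent blocks prior of Mukherjee and Johnstone (2015).

### 1.2. Description of the main results

#### Notation and preliminaries

Let $\mathcal M_K$ be the class of estimates
$$\hat p(\cdot\mid x)=\sum_{j=1}^K w_j(x)\,N\big(a_j(x),\Sigma_j(x)\big),$$
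where the probability weights, the means and the positive definite covariances are arbitrary measurable functions of $x$. Put
$$R_K(\Theta)=\inf_{\hat p\in\mathcal M_K}\sup_{\theta\in\Theta}\rho(\theta,\hat p).$$

Throughout, $s=s_n$ is a positive integer with $s/n\to0$, and
$$L=\log(n/s),\qquad \lambda=\sqrt{2L},\qquad v=\frac r{1+r}.$$
We write $|x|$ for the Euclidean norm and $x_A$ for the vector obtained from $x$ by setting the coordinates outside $A$ to zero. Also $Z=X-\theta$ and $\|x\|_{(s)}=\max_{|A|\le s}|x_A|$. Constants $C$ depend only on $r$ and on the fixed numbers $B,p$ appearing below. All remainder terms are uniform in $K$.

#### Results

**Theorem 1.1.** *For all $K\ge1$,*
$$R_K(\Theta(n,s))=\frac{sL}{1+r}+\frac{1+r}{r}\max_{k=0,1,\dots}\Big(\frac s{1+r}-k\Big)_+\Big(\frac L{1+r}-\frac{\log K}{k+1}\Big)_++o(sL).\tag{1.2}$$
*In particular:*

*[a] If $s\to\infty$ and $\log K/(sL)\to\kappa$, then*
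$$\frac{R_K(\Theta(n,s))}{sL}\longrightarrow\begin{cases}\kappa+(1-\sqrt\kappa)^2/r,&\kappa\le(1+r)^{-2},\\[2pt] 1/(1+r),&\kappa\ge(1+r)^{-2}.\end{cases}$$

*[b] The class $\mathcal M_K$ contains an asymptotically minimax sequence if and only if*
$$\log K\ \ge\ (1-o(1))\,\frac1{1+r}\Big\lceil\frac s{1+r}\Big\rceil\log\frac ns .$$

At $K=1$ we recover the value $sL/r$, with no restriction on the covariance. When $r=1$ and $s\to\infty$, the critical number of components is $\binom ns^{1/4+o(1)}$.

The next theorem explains why covariances do not appear in the answer. It compares risk functions pointwise, so it applies to every subset of $\Theta(n,s)$, whatever its structure.

**Theorem 1.2.** *Fix $B\ge1$, let $\log K\le BsL$, and let $L$ be sufficiently large. For every $\hat p\in\mathcal M_K$ there is a model average*
$$\tilde p(\cdot\mid x)=\sum_{A\subset\{1,\dots,n\}}W_x(A)\,N(x_A,rI)$$
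*with at most $K\exp(CsL^{4/5})$ nonzero weights such that*
$$\rho(\theta,\tilde p)\le\rho(\theta,\hat p)+CsL^{4/5}\qquad\text{for all }\theta\in\Theta(n,s).$$

The same proof links the restricted problem to unrestricted problems with a noisier future.

**Corollary 1.1.** *Under the same conditions, for every $\Theta\subset\Theta(n,s)$ and every $\beta\ge1$,*
$$R_K(\Theta)\ge\beta R(\Theta;\beta r)-(\beta-1)\log K-C\beta sL^{4/5}.$$

Under symmetry we can evaluate $R_K$. Call a sequence of sets $\Theta=\Theta_n$ *regular* if it has three properties:

- It is invariant under permutations of the coordinates.
- It is solid: $\theta\in\Theta$ and $|\theta_i'|\le|\theta_i|$ for all $i$ imply $\theta'\in\Theta$.
- For some fixed $p\in(0,2)$ and $B\ge1$,
$$\sum_i\min(|\theta_i/\lambda|^p,1)\le Bs\qquad\text{for all }\theta\in\Theta.\tag{1.3}$$

Examples are $\Theta(n,s)$ and the balls $\{\sum|\theta_i|^p\le s\lambda^p\}$. Define costs
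$$c(x)=(L-x^2/2)_+,\qquad c_\theta(A)=\sum_{i\in A}c(\theta_i),$$
and, for a budget $h\in[0,\infty]$, the knapsack values
$$F(\theta,h)=\min_{A:\,c_\theta(A)\le h}\Big\{c_\theta(A)+\frac{|\theta_{A^c}|^2}{2r}\Big\},\qquad F(\Theta,h)=\sup_{\theta\in\Theta}F(\theta,h).$$
Also let $Q(t)=\sup_{\theta\in\Theta}\sum_i\min(\theta_i^2,t\lambda^2)$.

Our procedure is as follows. Among the sets containing $A_0=\{i:|X_i|\ge\lambda\}$, keep the $K$ with the smallest $c_X(A)$, breaking ties in a fixed order. If there are fewer than $K$, keep them all. Put
$$\hat p_K(\cdot\mid X)\ \propto\sum_{A\text{ kept}}e^{-c_X(A)}\,N(X_A,rI).\tag{1.4}$$
The weights are proportional to $(s/n)^{|A|}\exp(|X_A|^2/2)$. For $K=1$ this is the hard threshold plug-in density.

**Theorem 1.3.** *For every regular $\Theta$,*
$$R_K(\Theta)=F(\Theta,\log K)+o(sL),\qquad R(\Theta;r)=\frac{Q(v)}{2r}+o(sL),\tag{1.5}$$
*and $\hat p_K$ attains the first value. If also $s\to\infty$, then*
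$$R_K(\Theta)=\sup_{\beta\ge1}\Big\{\frac1{2r}\,Q\Big(\frac{\beta r}{1+\beta r}\Big)-(\beta-1)\log K\Big\}+o(sL).\tag{1.6}$$

For each fixed $\beta$, the first term in braces is $\beta R(\Theta;\beta r)+o(sL)$ by (1.5). So (1.6) says that the Legendre transform in Corollary 1.1 is the exact answer for regular spaces when $s\to\infty$. Formula (1.2) shows that this fails for bounded $s$.

**Corollary 1.2.** *Let $0<p<2$, $s\to\infty$ and $\Theta=\{\sum|\theta_i|^p\le s\lambda^p\}$. Then $R_K(\Theta)\sim R(\Theta;r)$ if and only if*
$$\liminf\frac{\log K}{R(\Theta;r)}\ge\frac{1-p/2}{1+r}.$$

The constant tends to zero as $p\uparrow2$, in line with the optimality of a single Gaussian over ellipsoids.

### 1.3. Organization of the paper

Section 2 proves Theorem 1.2 and Corollary 1.1. Section 3 proves Theorem 1.3, deduces Theorem 1.1 and Corollary 1.2, and gives a consequence for point estimation. Three elementary Gaussian inequalities are in the Appendix.

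## 2. Role of the covariance in $\mathcal M_K$

**Heuristic idea.** A Gaussian component can afford to inflate its variance appreciably only on a subspace whose dimension is at most $s$ times a power of $L$. Vectors of moderate length in such a subspace have only $e^{o(sL)}$ essentially different patterns of large coordinates. So one component does the work of at most $e^{o(sL)}$ coordinate models.

There is a complication. The component responsible for $Y$ depends on the noise in $Y$, and given that component the noise is no longer Gaussian. The one-component lemma must therefore allow an arbitrary law $\nu$.

In Sections 2.1 and 2.2 the future variance is one, and $L$ is any sufficiently large number, unrelated to $n$. Put
$$\epsilon=L^{-1/5},\qquad M=sL/\epsilon,\qquad H=\exp(sL^{4/5}).$$

### 2.1. A single component

We use the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986; Ledoux and Talagrand, 1991, Section 3.3). Let $G$ be a standard Gaussian vector in a Euclidean space $V$, and let $\|\cdot\|$ be any norm on $V$. Then the Euclidean ball of radius $\varrho$ contains a $\delta$-net for $\|\cdot\|$ with at most
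$$\exp\{C\varrho^2(\mathbb E\|G\|)^2/\delta^2\}\tag{2.1}$$
points, where $C$ is absolute.

**Lemma 2.1.** *For every nondegenerate Gaussian law $g$ on $\mathbb R^n$ there is a family $\mathcal A(g)$ of at most $H$ index sets, including $\emptyset$, with the following property. Let $\theta$ have support $S$, with $|S|\le s$ and $|\theta|^2\le M$. Let $\nu$ be a probability law with mean $\theta+\zeta$ such that*
$$D(\nu\|N(\theta,I))+D(\nu\|g)\le M.$$
*Then some $A\in\mathcal A(g)$ with $A\subset S$ satisfies*
$$|\theta_{A^c}|\le\sqrt{2(1+\epsilon)D(\nu\|g)}+|\zeta_S|+2\epsilon\sqrt{sL}.\tag{2.2}$$

*Proof.* If no such pair $(\theta,\nu)$ exists, take $\mathcal A(g)=\{\emptyset\}$. Otherwise write $g=N(a,\Sigma)$. Let $V$ be spanned by $a$ and the eigenvectors of $\Sigma$ whose eigenvalues exceed $1+\epsilon$. Each such eigenvalue $\sigma$ satisfies
$$\log\frac{1+\sigma}{2\sqrt\sigma}=\frac12\log\Big(1+\frac{(\sigma-1)^2}{4\sigma}\Big)\ge\frac{\epsilon^2}{18}.$$
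Lemma A.2(ii) therefore gives $\dim V\le1+18M/\epsilon^2\le sL^2$.

Let $G$ be standard Gaussian on $V$. Its coordinates in $\mathbb R^n$ have variances at most one, and these sum to $\dim V$. Lemma A.1 with $t=8\log L$ gives
$$\mathbb E\|G\|_{(s)}^2\le11s\log L.$$
By (2.1), the ball of radius $3\sqrt M$ in $V$ contains an $\epsilon\sqrt{sL}$-net $\mathcal U$ for $\|\cdot\|_{(s)}$ with
$$\log|\mathcal U|\le C\epsilon^{-3}s\log L=CsL^{3/5}\log L.$$

For $u\in\mathcal U$, the set $T_u=\{i:|u_i|\ge1\}$ has at most $9M$ elements. It therefore has at most $(9eM/s)^s$ subsets of size at most $s$. Let $\mathcal A(g)$ consist of all these subsets, for all $u\in\mathcal U$. For large $L$ there are at most $H$ of them.

Now fix $(\theta,\nu)$, and let $\bar u$ be the orthogonal projection of $\theta+\zeta$ on $V$. Lemma A.2(i), applied to $N(\theta,I)$ and to $g$, yields
$$|\zeta|^2\le2M,\qquad|\theta+\zeta-\bar u|^2\le2(1+\epsilon)D(\nu\|g).$$
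In particular $|\bar u|\le3\sqrt M$. Choose $u\in\mathcal U$ with $\|\bar u-u\|_{(s)}\le\epsilon\sqrt{sL}$, and set $A=S\cap T_u$. Restrict the identity
$$\theta=(\theta+\zeta-\bar u)-\zeta+(\bar u-u)+u$$
to $S\setminus A$. There the last term has norm at most $\sqrt s\le\epsilon\sqrt{sL}$. The triangle inequality gives (2.2). ∎

### 2.2. Mixtures

**Lemma 2.2.** *Fix $B\ge1$. Let $q$ be a mixture of $K$ Gaussians with $\log K\le BsL$. There is a probability distribution $W$ on at most $KH$ index sets, with $W(\emptyset)\ge1/H$, such that every $s$-sparse $\theta$ with $|\theta|^2\le BsL$ satisfies*
$$\min_{A\subset\operatorname{supp}\theta}\Big\{\log\frac1{W(A)}+\frac{|\theta_{A^c}|^2}2\Big\}\le D(N(\theta,I)\|q)+CsL^{4/5}.\tag{2.3}$$

*Proof.* Write $q=\sum w_jg_j$ with all $w_j>0$. Let $W(A)$ be proportional to $\sum_jw_j\mathbf 1\{A\in\mathcal A(g_j)\}$. The normalizing constant is at most $H$, so
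$$\sum_jw_j\mathbf 1\{A\in\mathcal A(g_j)\}\le H\,W(A).\tag{2.4}$$
In particular $W(\emptyset)\ge1/H$.

Fix $\theta$, with support $S$, and put $D=D(N(\theta,I)\|q)$. If $D>BsL$, then $A=\emptyset$ proves (2.3). So assume $D\le BsL$.

Let $Y\sim N(\theta,I)$, and draw a label $J$ with $\mathbb P(J=j\mid Y)=w_jg_j(Y)/q(Y)$. Let $\pi$ be the law of $J$. Let $\nu_j$ be the law of $Y$ given $J=j$, and write its mean as $\theta+\zeta_j$. Set
$$D_j=D(\nu_j\|g_j),\qquad I_j=D(\nu_j\|N(\theta,I)).$$
Then
$$D=D(\pi\|w)+\mathbb ED_J,\qquad \mathbb EI_J=I(J;Y)\le\log K,\qquad\mathbb E|(\zeta_J)_S|^2\le s.\tag{2.5}$$
The first identity is the chain rule for the divergence of the law of $(J,Y)$ from $w_jg_j(y)$. The last inequality is Jensen's, since $\zeta_J=\mathbb E(Y-\theta\mid J)$.

Call $j$ good if $D_j+I_j\le M$. By Markov's inequality, $J$ fails to be good with probability at most $2B\epsilon$. For good $j$, let $A_j$ be the set supplied by Lemma 2.1 for $(g_j,\theta,\nu_j)$. For other $j$, let $A_j=\emptyset$. By (2.2), (2.5) and Minkowski's inequality,
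$$\tfrac12\mathbb E|\theta_{A_J^c}|^2\le\tfrac12\Big(\sqrt{2(1+\epsilon)\mathbb ED_J}+3\epsilon\sqrt{sL}\Big)^2+B^2\epsilon sL\le\mathbb ED_J+C\epsilon sL.\tag{2.6}$$

Since $A_J\subset S$, its entropy is at most $s\log2$. Data processing under the map $j\mapsto A_j$, followed by (2.4), gives
$$D(\pi\|w)\ge\sum_A\mathbb P(A_J=A)\log\frac{\mathbb P(A_J=A)}{\sum_{j:A_j=A}w_j}\ge\mathbb E\log\frac1{W(A_J)}-\log H-s\log2.$$
Together with (2.5) and (2.6), this bounds the expectation of the expression in braces in (2.3), evaluated at $A_J$, by $D+CsL^{4/5}$. The minimum is no larger. ∎

### 2.3. Proof of Theorem 1.2

We return to $L=\log(n/s)$ and future variance $r$. The past observation lets us remove the bound on $|\theta|$.

**Lemma 2.3.** *Under the conditions of Theorem 1.2, there are $\Delta=CsL^{4/5}$ and probability distributions $W_x$ on index sets, measurable in $x$, with the following properties. Every nonzero weight is at least $e^{-\Delta}/K$, and*
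$$\mathbb E_\theta\min_{A\subset\operatorname{supp}\theta}\Big\{\log\frac1{W_X(A)}+\frac{|\theta_{A^c}|^2}{2r}\Big\}\le\rho(\theta,\hat p)+\Delta\qquad\text{for all }\theta\in\Theta(n,s).\tag{2.7}$$

*Proof.* Let $\hat S$ index the $s$ largest $|X_i|$. The vector $\theta'=(\theta-X_{\hat S})/\sqrt r$ is $2s$-sparse. Since $X_{\hat S}$ is a nearest $s$-sparse vector to $X$,
$$|X_{\hat S}-\theta|^2\le2\langle Z,X_{\hat S}-\theta\rangle,\qquad\text{so}\qquad|X_{\hat S}-\theta|\le2\|Z\|_{(2s)}.$$
Lemma A.1 with $t=4L$ gives $|\theta'|^2\le4(8sL+\xi)/r$, where $\xi\ge0$ and $\mathbb E\xi\le3s$.

Apply Lemma 2.2, with $2s$ in place of $s$ and $\max(B,18/r)$ in place of $B$, to the image of $\hat p(\cdot\mid x)$ under $y\mapsto(y-x_{\hat S})/\sqrt r$. Call the resulting distribution $W'_x$.

This choice can be made measurably. At the cost of a factor $2$, the weights may be taken rational, which leaves countably many candidates. Both sides of (2.3) are continuous on each set of vectors with a given support, so (2.3) need only be checked at rational vectors. Take the first candidate that has the required properties.

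On $\{\xi\le sL\}$, inequality (2.3) applies to $\theta'$. On $\{\xi>sL\}$, the empty set bounds its left side by $CsL^{4/5}+18\xi/r$. Divergence is invariant under invertible affine maps, so
$$\mathbb E_\theta\min_{A'\subset\operatorname{supp}\theta'}\Big\{\log\frac1{W'_X(A')}+\frac{|\theta'_{A'^c}|^2}2\Big\}\le\rho(\theta,\hat p)+CsL^{4/5}.$$

Let $W''_x$ be the law of $(A'\setminus\hat S)\cup A''$, where $A'\sim W'_x$ and $A''$ is an independent uniform subset of $\hat S$. Given $A'\subset\operatorname{supp}\theta'$, the set $A=(A'\setminus\hat S)\cup(\hat S\cap\operatorname{supp}\theta)$ satisfies
$$A\subset\operatorname{supp}\theta,\qquad W''_x(A)\ge2^{-s}W'_x(A'),\qquad|\theta_{A^c}|^2\le r|\theta'_{A'^c}|^2.$$
The support of $W_x''$ has at most $2^sK\exp(2sL^{4/5})$ elements. Let $W_x$ be the average of $W''_x$ and the uniform distribution on that support. It has both stated properties. ∎

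*Proof of Theorem 1.2 and Corollary 1.1.* For $\beta\ge1$, use the estimate $\tilde p_\beta=\sum_AW_X(A)N(X_A,\beta rI)$ in the problem with future variance $\beta r$. Let $A\subset S=\operatorname{supp}\theta$ attain the minimum in (2.7). Bounding the mixture below by this one term gives
$$\beta D\big(N(\theta,\beta rI)\|\tilde p_\beta\big)\le\beta\log\frac1{W_X(A)}+\frac{|\theta_{A^c}|^2+|Z_S|^2}{2r}.$$
Now $\log(1/W_X(A))\le\log K+\Delta$. So the expectation of the right side is at most
$$\rho(\theta,\hat p)+(\beta-1)\log K+\beta\Delta+s/(2r).$$
The case $\beta=1$ is the theorem. Taking the supremum over $\Theta$ and then the infimum over $\hat p\in\mathcal M_K$ gives the corollary. ∎

## 3. Restricted minimax predictive risk of $\mathcal M_K$

**Heuristic idea.** After $X$ is seen, a spike of height $\mu<\lambda$ is hidden among about $e^{c(\mu)}$ candidates. Ignoring it costs $\mu^2/(2r)$ in risk. Covering all its candidates costs $c(\mu)$ in risk and uses $c(\mu)$ of the budget $\log K$. The two risks are equal at $\mu^2=v\lambda^2$, where $c(\mu)=L/(1+r)$.

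If $\mu^2/2$ rises by a small amount $\eta$ from that point, each covered spike saves $\eta$ and each ignored spike loses $\eta/r$. To remain minimax, a fraction $1/(1+r)$ of the spikes must therefore be covered. This accounts for the two factors in Theorem 1.1[b].

### 3.1. Properties of the knapsack value

Let $\Theta$ be regular. We use three simple facts.

**F1.** Coordinates with $|\theta_i|\ge\lambda$ have zero cost. So $F(\theta,h)$ is unchanged when each $\theta_i$ is replaced by $\min(|\theta_i|,\lambda)$. After this replacement $|\theta|^2\le2BsL$ by (1.3). Hence $0\le F\le BsL/r$.

**F2.** If $\theta_i^2\le v\lambda^2$, then $\theta_i^2/(2r)\le c(\theta_i)$. So an optimal $A$ can be found inside $T(\theta)=\{i:\theta_i^2>v\lambda^2\}$, a set of size at most $Bs/v$. In particular $F(\theta,h)$ is constant for $h\ge BsL/v$.

**F3.** Put $v_\beta=\beta r/(1+\beta r)$. Then $\min\{\beta c(x),x^2/(2r)\}\le\min(x^2,v_\beta\lambda^2)/(2r)$, with equality when $x^2\le v_\beta\lambda^2$. By solidity,
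$$\sup_{\theta\in\Theta}\sum_i\min\Big\{\beta c(\theta_i),\frac{\theta_i^2}{2r}\Big\}=\frac{Q(v_\beta)}{2r}.\tag{3.1}$$
The case $\beta=1$ gives $F(\Theta,\infty)=Q(v)/(2r)$.

Although $F(\theta,\cdot)$ has jumps, its supremum over $\Theta$ is continuous.

**Lemma 3.1.** *For all $h,h'\ge0$,*
$$0\le F(\Theta,h)-F(\Theta,h+h')\le C\sqrt{h'sL}.$$

*Proof.* The first inequality is clear. Write $h'=\delta^2sL$. By F1 we may assume $\delta<1$ and consider only $\theta\in\Theta$ with all $|\theta_i|\le\lambda$.

Let $\theta'=\sqrt{1-\delta}\,\theta\in\Theta$, and let $A$ be optimal for $F(\theta',h+h')$. Then
$$c_\theta(A)=c_{\theta'}(A)-\delta|\theta_A|^2/2,\qquad|\theta_{A^c}|^2\le|\theta'_{A^c}|^2+2B\delta sL.$$
If $|\theta_A|^2\ge2\delta sL$, then $A$ is feasible for $F(\theta,h)$. Otherwise use $\emptyset$, at an extra loss of at most $\delta sL/r$. In both cases $F(\theta,h)\le F(\theta',h+h')+(B+1)\delta sL/r$. ∎

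### 3.2. Lower bound

Fix $\delta\in(0,1)$ and $\theta^0\in\Theta$. Discard the coordinates with $|\theta^0_i|\le\delta\lambda$. By (1.3), their squares sum to at most $2B\delta^{2-p}sL$, and at most $s'=\lceil B\delta^{-p}\rceil s$ coordinates remain. Let $\mu_1,\mu_2,\dots$ be the absolute values of the remaining coordinates, truncated at $\lambda$.

Take disjoint blocks of length $m=\lfloor n/s'\rfloor$, so that $\log m\ge L-C_\delta$. Place $\mu_l$ at a uniform position in block $l$, independently over $l$, and set all other coordinates to zero. This prior is supported on $\Theta\cap\Theta(n,s')$. Every $\theta$ in its support satisfies
$$F(\theta,h)\ge F(\theta^0,h)-B\delta^{2-p}sL/r\qquad\text{for all }h.\tag{3.2}$$

**Case 1: $\log K\le BsL/v$.** Given $\hat p\in\mathcal M_K$, apply Lemma 2.3 with sparsity $s'$. We obtain $W_x$ and $\Delta=o(sL)$.

Let $S=\operatorname{supp}\theta$, and put
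$$\Lambda_l=\frac1m\sum_{i\in\text{block }l}e^{\mu_lX_i-\mu_l^2/2}.$$
This is the marginal density of block $l$ of $X$ relative to pure noise. Hence $\mathbb E\Lambda_l^{-1}=1$. If $i$ is the true position in block $l$, its posterior probability $\pi_i$ satisfies
$$\log\frac1{\pi_i}=\log m-\frac{\mu_l^2}2-\mu_lZ_i+\log\Lambda_l\ge c(\theta_i)-C_\delta-\lambda|Z_i|-\Lambda_l^{-1}.$$

Write $\Pi_x(A)=\mathbb P(A\subset S\mid X=x)$. The blocks are independent a posteriori, so $\Pi_X(A)=\prod_{i\in A}\pi_i$ whenever $A\subset S$. Conditioning on $X$ shows that
$$\Gamma=\sum_{A\subset S}\frac{W_X(A)}{\Pi_X(A)}$$
has $\mathbb E\Gamma\le1$. Also $\log\{W_X(A)/\Pi_X(A)\}\le\Gamma$ for every $A\subset S$. Consequently, simultaneously for all $A\subset S$,
$$c_\theta(A)\le\log\frac1{W_X(A)}+\xi,\qquad\xi=\Gamma+\sum_{i\in S}(C_\delta+\lambda|Z_i|)+\sum_l\Lambda_l^{-1}.$$
Here $\mathbb E\xi=O_\delta(s\sqrt L)$.

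The minimizing set in (2.7) has positive weight, so it satisfies $c_\theta(A)\le\log K+\Delta+\xi$. The minimum is therefore at least $F(\theta,\log K+\Delta+\xi)-\xi$.

By Markov's inequality, $\mathbb P(\Delta+\xi>\delta^2sL)\to0$. Averaging (2.7) over the prior, and using F1 and (3.2), we get
$$\sup_\Theta\rho(\theta,\hat p)\ge F(\theta^0,\log K+\delta^2sL)-B\delta^{2-p}sL/r-o(sL),$$
uniformly in $\theta^0$, $K$ and $\hat p$. Take the supremum over $\theta^0$ and apply Lemma 3.1. Letting $n\to\infty$ and then $\delta\to0$ gives
$$R_K(\Theta)\ge F(\Theta,\log K)-o(sL).\tag{3.3}$$

**Case 2: $\log K>BsL/v$.** By F2 and F3 it is enough to show that
$$R(\Theta;r)\ge Q(v)/(2r)-o(sL).\tag{3.4}$$
This is a routine extension of the lower bound in (1.1), anticipated for $\ell_p$ balls by Mukherjee and Johnstone (2015). Use the same prior, but truncate the $\mu_l$ at $\sqrt v\lambda$. Its Bayes risk is
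$$I(\theta;Y\mid X)=I(\theta;X,Y)-I(\theta;X),$$
and $I(\theta;X)\le\sum\mu_l^2/2$.

By sufficiency, $(X,Y)$ reduces to one observation with noise variance $v$. Put $\tau=\mu_l/\sqrt v\le\lambda$. Block $l$ contributes $\tau^2/2-\mathbb E\log\Lambda$ to $I(\theta;X,Y)$, where $\Lambda$ is the block likelihood ratio for a spike of height $\tau$ in unit noise. Jensen's inequality over the null coordinates gives
$$\mathbb E\log\Lambda\le\mathbb E\log\big(1+m^{-1}e^{\tau^2/2+\tau Z_1}\big)\le C_\delta+\lambda.$$
Since $1/v-1=1/r$, the Bayes risk is at least $\sum\mu_l^2/(2r)-O_\delta(s\sqrt L)$. Optimizing over $\theta^0$ and letting $\delta\to0$ proves (3.4). So (3.3) holds for all $K$.

### 3.3. Upper bound

Put $\Omega=\sum_ie^{-c(X_i)}$. Then
$$\sum_Ae^{-c_X(A)}=\prod_i(1+e^{-c(X_i)})\le e^\Omega,$$
so at most $e^{\Omega+h}$ sets have cost at most $h$. Also, $A_0$ is the only set containing $A_0$ that has cost zero. Hence every $A\supset A_0$ with $c_X(A)\le(\log K-\Omega)_+$ is kept in (1.4). For each kept $A$,
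$$D\big(N(\theta,rI)\|\hat p_K\big)\le\Omega+c_X(A)+\frac{|\theta-X_A|^2}{2r}.\tag{3.5}$$

Fix $\theta\in\Theta$ and let $T=T(\theta)$. Define $\theta'_i=\min(|\theta_i|,|X_i|)$ for $i\in T$, and $\theta'_i=\theta_i$ otherwise. By solidity $\theta'\in\Theta$.

By F2, some $A'\subset T$ is optimal for $F(\theta',(\log K-\Omega)_+)$. Put $A=A'\cup A_0$. Since $c_X(A)=c_X(A')\le c_{\theta'}(A')$, this set is kept.

For $i\in T\setminus A$ we have $0\le\theta'_i<\lambda$ and $|\theta_i|\le\theta'_i+|Z_i|$. It follows that
$$|\theta-X_A|^2\le|\theta'_{A'^c}|^2+\Xi,\qquad\Xi=\sum_{i\in T}(2\lambda|Z_i|+Z_i^2)+|Z_{A_0\setminus T}|^2.$$
By Lemma 3.1, the right side of (3.5) is at most
$$F(\Theta,\log K)+C\sqrt{\Omega sL}+\Omega+\Xi/(2r).$$

To bound $\mathbb E(\Omega+\Xi)$, split the coordinates into three groups.

- Those in $T$ contribute $O(s\lambda)$, since $|T|\le Bs/v$.
- Those with $|\theta_i|\le1/\lambda$ contribute $O(n\lambda e^{-L})=O(s\lambda)$, by Lemma A.3.
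- By (1.3), at most $Bs\lambda^{2p}$ others remain. By Lemma A.3, each contributes at most $C\lambda e^{-(1-\sqrt v)^2L}$, for a total of $o(s)$.

Thus $\mathbb E(\Omega+\Xi)=O(s\sqrt L)$. Jensen's inequality now gives, uniformly over $\theta\in\Theta$,
$$\mathbb E_\theta\min_{A\text{ kept}}\Big\{\Omega+c_X(A)+\frac{|\theta-X_A|^2}{2r}\Big\}\le F(\Theta,\log K)+CsL^{3/4}.\tag{3.6}$$

*Proof of Theorem 1.3.* The first formula in (1.5), and the optimality of $\hat p_K$, follow from (3.3), (3.5) and (3.6). The second follows from (3.4), F2, F3 and the upper bound with $K$ large.

For (1.6), take $\theta$ with all $|\theta_i|\le\lambda$. Relax the indicator of $A$ in the definition of $F(\theta,h)$ to a vector in $[0,1]^n$. By linear programming duality, with multiplier $\beta-1$ for the budget, the relaxed value is
$$\sup_{\beta\ge1}\Big[\sum_i\min\Big\{\beta c(\theta_i),\frac{\theta_i^2}{2r}\Big\}-(\beta-1)h\Big].$$
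An optimal vertex of the relaxed problem has at most one fractional coordinate. Rounding it down preserves feasibility and adds at most $L/r$ to the objective. This is $o(sL)$ when $s\to\infty$. Now take the supremum over $\theta$ and use (3.1). ∎

### 3.4. Evaluation over $\ell_0$ and $\ell_p$ balls

*Proof of Theorem 1.1.* We compute $F(\Theta(n,s),h)$. Put $b=1/(1+r)$. By F1, we may take $s$ entries in $[0,\lambda]$ and all others zero. Let these $s$ entries have costs $c_i\in[0,L]$, with mean $\bar c$. The objective at a subset $A$ of them is
$$\sum_{i\in A}c_i+\sum_{i\notin A}\frac{L-c_i}r=\frac{s(L-\bar c)}r-\frac1v\sum_{i\in A}(bL-c_i).$$
For each $k$, the $k$ cheapest entries have total cost at most $k\bar c$. So, for given $\bar c$, the value $F$ is largest when all costs are equal. If the common cost is $c$, choosing $k\le s$ entries is feasible when $kc\le h$, and gives
$$sbL+v^{-1}(sb-k)(bL-c).\tag{3.7}$$

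At $c=bL$ the value is $sbL$. For $c>bL$, the choice $k=0$ gives less. For $c<bL$, the largest feasible $k$ is best. In that case (3.7) exceeds $sbL$ only if $k<sb$, and then maximality of $k$ gives $c>h/(k+1)$.

Conversely, suppose $k<sb$ and $h/(k+1)<bL$. For $c$ just above $h/(k+1)$, at most $k$ entries can be chosen. Letting $c\downarrow h/(k+1)$, we conclude that
$$F(\Theta(n,s),h)=sbL+\frac1v\max_{k\ge0}\,(sb-k)_+\Big(bL-\frac h{k+1}\Big)_+.\tag{3.8}$$
Theorem 1.3 now gives (1.2).

For [a], put $h=\kappa sL$. For all $x>0$,
$$(b-x)_+(b-\kappa/x)_+\le(b-\sqrt\kappa)_+^2.$$
Use this with $x=(k+1)/s$ for an upper bound, and take $k=\lfloor s\sqrt\kappa\rfloor$ for a lower bound. The maximum in (3.8), divided by $sL$, is then within $1/s$ of $(b-\sqrt\kappa)_+^2$. Finally,
$$b+(b-\sqrt\kappa)^2/v=\kappa+(1-\sqrt\kappa)^2/r.$$

For [b], pass to subsequences along which $\log K/(sL)$ converges in $[0,\infty]$ and $s$ either diverges or is constant. If $s$ diverges, apply [a]. If $s$ is constant, the maximum in (3.8) is $o(L)$ exactly when $h\ge(1-o(1))(k+1)bL$ for every integer $0\le k<sb$. The largest such $k+1$ is $\lceil sb\rceil$. ∎

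*Proof of Corollary 1.2.* For $t\in[v,1]$ we have $\min(x^2,t\lambda^2)\le(t\lambda^2)^{1-p/2}|x|^p$. This bound is attained by $\lfloor st^{-p/2}\rfloor$ spikes of height $\sqrt t\lambda$, up to rounding. So
$$Q(t)=2sL\,t^{1-p/2}+O(L).$$
By (1.5) and (1.6), with $\gamma=\log K/R(\Theta;r)$,
$$\frac{R_K(\Theta)}{R(\Theta;r)}=\sup_{\beta\ge1}\Big\{\Big(\frac{v_\beta}v\Big)^{1-p/2}-(\beta-1)\gamma\Big\}+o(1).$$
The first term in braces is bounded and concave in $\beta$. At $\beta=1$ it has value $1$ and derivative $(1-p/2)/(1+r)$. The supremum is thus a continuous nonincreasing function of $\gamma$, which equals $1$ exactly when $\gamma$ is at least this derivative. ∎

### 3.5. Decision theoretic implications

Theorem 1.1 has a counterpart in point estimation. Suppose that $K$ estimates are reported and only the best is scored:
$$E_K=\inf_{\hat\theta_1,\dots,\hat\theta_K}\ \sup_{\theta\in\Theta(n,s)}\mathbb E_\theta\min_{j\le K}|\hat\theta_j(X)-\theta|^2.$$
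The classical value is $E_1\sim2sL$ (Donoho, Johnstone, Hoch and Stern, 1992).

**Corollary 3.1.** *For all $K\ge1$,*
$$E_K=2\max_{k=0,1,\dots}(s-k)_+\Big(L-\frac{\log K}{k+1}\Big)_++o(sL).$$
*If $s\to\infty$, this equals $2\big(\sqrt{sL}-\sqrt{\log K}\big)_+^2+o(sL)$.*

*Proof.* Fix $r\in(0,1)$. By (3.6), the kept vectors $X_A$ give
$$E_K\le2rF(\Theta(n,s),\log K)+o(sL).$$
In the other direction, the uniform mixture of the densities $N(\hat\theta_j,rI)$ shows that
$$E_K\ge2rR_K(\Theta(n,s))-2r\log K.$$
This lower bound is needed only for $\log K\le sL$, since the claimed main term vanishes otherwise. By (3.8), $2rF$ differs from that main term by at most an absolute constant times $rsL$. Let $n\to\infty$ and then $r\to0$. The last assertion follows as in the proof of Theorem 1.1[a], with $b=1$. ∎

## Appendix

In this appendix $Z$ is a scalar standard normal variable.

**Lemma A.1.** *Let $G$ be a centered Gaussian vector whose coordinate variances are at most one and sum to $d$. For $t\ge0$, put $\xi=\sum_i(G_i^2-t)_+$. Then $\|G\|_{(s)}^2\le st+\xi$ and $\mathbb E\xi\le3de^{-t/4}$.*

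*Proof.* The first inequality is immediate. For $0\le\tau\le1$,
$$(\tau Z^2-t)_+\le\tau(Z^2-t)_+\le\tau(4/e)e^{(Z^2-t)/4}.$$
Since $\mathbb Ee^{Z^2/4}=\sqrt2$, summing over coordinates gives the second. ∎

**Lemma A.2.** *Let $g=N(a,\Sigma)$, let $\sigma_i$ be the eigenvalues of $\Sigma$, and let $\nu$ be a probability law with mean $z$. Then*

*(i)* $\;D(\nu\|g)\ge\frac12(z-a)^{\mathsf T}\Sigma^{-1}(z-a)$;

*(ii)* $\;D(\nu\|N(\theta,I))+D(\nu\|g)\ge\sum_i\log\dfrac{1+\sigma_i}{2\sqrt{\sigma_i}}$ *for every $\theta$, and each summand is nonnegative.*

*Proof.* For (i), use $D(\nu\|g)\ge\mathbb E_\nu\psi-\log\mathbb E_ge^\psi$ with $\psi(y)=y^{\mathsf T}\Sigma^{-1}(z-a)$.

For (ii), let $f$ be the density of $N(\theta,I)$ and put $\alpha=\int\sqrt{fg}$. The left side equals $2D(\nu\|\sqrt{fg}/\alpha)-2\log\alpha$. A Gaussian integral gives
$$-2\log\alpha=\tfrac12(\theta-a)^{\mathsf T}(I+\Sigma)^{-1}(\theta-a)+\sum_i\log\frac{1+\sigma_i}{2\sqrt{\sigma_i}}.$$
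The divergence and the quadratic form are nonnegative, and $1+\sigma_i\ge2\sqrt{\sigma_i}$. ∎

**Lemma A.3.** *If $\lambda\ge1$ and $|\mu|\le\lambda$, then*
$$\mathbb E\Big[e^{-c(\mu+Z)}+Z^2\mathbf 1\{|\mu+Z|\ge\lambda\}\Big]\le C\lambda e^{-(\lambda-|\mu|)^2/2}.$$

*Proof.* Put $y=\lambda-|\mu|$. The event $|\mu+Z|<\lambda$ contributes
$$\frac{e^{-L}}{\sqrt{2\pi}}\int_{-\lambda}^\lambda e^{\mu x-\mu^2/2}\,dx\le\lambda e^{-y^2/2}.$$
Its complement contributes at most $\mathbb E(1+Z^2)\mathbf 1\{|Z|\ge y\}\le C(1+y)e^{-y^2/2}$. ∎
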